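\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\He}{^{\mathrm{H}}}
\newcommand{\Tr}{^{\mathrm{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\blam}{\bm{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Optimal Linear Precoding Is NP-Hard for PAM and Square QAM Inputs: A Sharp Limit at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized quadratic matrix programming (GQMP) algorithm of Jin, Zheng, Chen and Xiao finds Karush-Kuhn-Tucker (KKT) points of finite-alphabet precoding problems. This paper shows that, unless P$=$NP, no polynomial time algorithm can improve this guarantee to global optimality. The result holds for one user, a diagonal channel, one power constraint, and independent symbols from any fixed PAM or square QAM constellation, including BPSK and QPSK. The hard instances have low signal-to-noise ratio (SNR), and we determine the exact order in the power $\gamma$ at which hardness begins. For bounded channel gains, waterfilling is within $O(\gamma^4)$ of the maximum mutual information, whereas coming within $\gamma^{4+\eta}$ is NP-hard for every fixed $\eta>0$. For QAM, our instances have exponentially small SNR. For PAM, the problem is strongly NP-hard. We also show, without complexity assumptions, that precoding $r$ QAM streams can have $2^{r^2-O(r\log r)}$ separated local maxima. The proofs connect precoding with the existence of sign matrices having prescribed eigenvalues.
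\end{abstract}
\begin{IEEEkeywords}
Linear precoding, finite-alphabet inputs, generalized quadratic matrix programming, NP-hardness, inverse eigenvalue problem.
\end{IEEEkeywords}

\section{Introduction}
Linear precoding is the standard way of matching a modulation to a multiple-input multiple-output (MIMO) channel. With Gaussian inputs, the mutual information depends only on the transmit covariance, and waterfilling is optimal. With pulse amplitude modulation (PAM) or quadrature amplitude modulation (QAM), it also depends on how the precoder mixes the streams, and the design problem is non-convex.

Many methods have been developed for this problem; see \cite{survey} for a survey. The work in \cite{lozano} found the best diagonal precoder, and \cite{perez} showed that non-diagonal precoders can do better even on diagonal channels. In \cite{xiao}, the authors proved that the mutual information is concave in a quadratic function of the precoder, and designed an iteration aimed at the global optimum. Jin, Zheng, Chen and Xiao \cite{jin} placed this problem and its multiuser versions in the class of generalized quadratic matrix programming (GQMP) problems. They gave an algorithm whose limit points satisfy the Karush-Kuhn-Tucker (KKT) conditions, and settled for this guarantee because the class is NP-hard. In their single-user QPSK experiment, the algorithm matched that of \cite{xiao} at every signal-to-noise ratio (SNR) tested.

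However, the hardness of GQMP is inherited from quadratic programs in which no mutual information appears. It leaves open whether the precoding problems themselves can be solved efficiently. The closest published result is due to Payar\'o and Palomar \cite{payaro}. They proved that maximizing the minimum distance is NP-hard when the difference vectors form an arbitrary list, and noted that this is not a proof for mutual information. For independent symbols from a fixed constellation, there is no such list in which to encode a hard problem: an instance is determined by the singular values of the channel and the power. We know of no earlier hardness result in this setting.

\subsection{Contributions}
First, we prove that single-user precoding is NP-hard for every fixed PAM or square QAM constellation. For bounded gains and power $\gamma<1$, waterfilling loses $O(\gamma^4)$, and no polynomial time algorithm improves the exponent $4$ unless P$=$NP. For PAM we prove strong NP-hardness. For QAM the reduction uses exponentially small $\gamma$, written with polynomially many bits.

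Second, we show that there are low-SNR channels on which $r$ QAM streams have $2^{r^2-O(r\log r)}$ separated local maxima. Each of them meets the KKT guarantee of \cite{jin}.

Third, as the combinatorial core of the reduction, we prove that it is NP-hard to decide whether a list of numbers is the spectrum of a Hermitian matrix with zero diagonal and off-diagonal entries $\pm1$. The same is true for entries $\pm1\pm\ii$.

Several ingredients come from earlier work. The fourth-order expansion of scalar mutual information is in \cite{guo}, and the multivariate expansion of negentropy in cumulants is in \cite{comon}; we prove a version whose remainder is uniform in the dimension. The quartic term is minimized by an argument in the style of Welch \cite{welch}, and the real minimizers are the Seidel matrices of \cite{seidel}. Borobia and Canogar \cite{borobia} proved that the real nonnegative inverse eigenvalue problem is NP-hard. For QAM we borrow their idea that a repeated Perron root forces the spectrum to split among diagonal blocks.

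\subsection{Notations}
We write $\mb{1}$ and $\mb{J}$ for the all-ones vector and matrix, and $\ii$ for the imaginary unit. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. The eigenvalues of a Hermitian matrix $\mb{A}$, in nonincreasing order, form the vector $\blam(\mb{A})$. Information is in nats. Positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the constellation.

Section II states the problem and the main theorems. Section III relates precoding to an inverse eigenvalue problem, Section IV constructs hard spectra, and Section V concludes. Proofs are in the appendices.

\section{System Model and Main Results}
\subsection{Problem Formulation}
Following \cite[Sec.~II-A]{jin}, let $\mb{y}=\mb{H}\mb{P}\mb{x}+\mb{n}$, where $\mb{P}\in\mathbb{C}^{r\times r}$ and $\mb{n}\sim\mathcal{CN}(\mb{0},\mb{I})$. The entries of $\mb{x}$ are independent copies of a symbol $x$ that is uniform on a fixed finite set $\cX$ of algebraic numbers, with $E|x|^2=1$. The mutual information is a function $\cI(\mb{W})$ of $\mb{W}=\mb{P}\He\mb{H}\He\mb{H}\mb{P}$, and the precoding problem is
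\begin{equation}\label{prob}
\begin{aligned}
\cI^\star=\;&\underset{\mb{P}}{\mathrm{maximize}} && \cI(\mb{P}\He\mb{H}\He\mb{H}\mb{P})\\
&\mathrm{subject\;to} && \tr(\mb{P}\He\mb{P})\le\gamma .
\end{aligned}
\end{equation}
We treat two types of constellations. With each type we associate a matrix $\mb{V}$, a set $\Omega$, and constants $\beta$, $f_0>0$ and $f_1\ge0$.

\emph{Real type:} $\cX=-\cX\subset\mathbb{R}$ and $Ex^4\ne3$. Here
\[
\mb{V}=2\Re(\mb{W}),\quad \Omega=\{\pm1\},\quad \beta=\tfrac12,\quad f_0=\frac{(Ex^4-3)^2}{48},\quad f_1=0 .
\]

\emph{Quadrature type:} $\cX=\ii\cX$ and $0<|Ex^4|^2<3(E|x|^4-2)^2$. Here
\[
\mb{V}=\mb{W},\quad \Omega=\Big\{\frac{\pm1\pm\ii}{\sqrt2}\Big\},\quad \beta=1,\quad
f_0=\frac{3(E|x|^4-2)^2-|Ex^4|^2}{24},\quad f_1=\frac{|Ex^4|^2}{12}.
\]

\emph{Example 1:} Unit-energy PAM has fourth moment $\mu_4<9/5$, so it is of real type. The square QAM built from it has $Ex^4=E|x|^4-2=(\mu_4-3)/2$, so it is of quadrature type.

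The \emph{waterfilling precoder} maximizes $\beta\ln\det(\mb{I}+\mb{V})$ under the power constraint. For the real type, this is waterfilling over the $r$ strongest real subchannels.

\subsection{Main Results}
\begin{theorem}\label{t1}
Let $\cX$ be of real or quadrature type.
\begin{enumerate}
\item For all $\mb{H}$ and $\gamma$, the waterfilling precoder achieves at least $\cI^\star-C(\|\mb{H}\|_{\rm op}^2\gamma)^4$.
\item Fix $\eta>0$. Given a rational diagonal $\mb{H}$ with diagonal entries in $[\frac12,2]$ and a rational $\gamma\in(0,1)$, it is NP-hard to compute $\cI^\star$ within $\gamma^{4+\eta}$. It is also NP-hard to find a feasible precoder that achieves at least $\cI^\star-\gamma^{4+\eta}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
If $\cX$ is of real type, part 2) of Theorem~\ref{t1} holds even when all numerators and denominators in the instance are bounded by a polynomial in $r$, depending on $\cX$ and $\eta$. In particular, \eqref{prob} has no fully polynomial approximation scheme unless P$=$NP.
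\end{theorem}

\begin{theorem}\label{t3}
Let $\cX$ be of quadrature type and let $r$ be large. There are a diagonal $\mb{H}$ with diagonal entries in $[\frac12,2]$ and a power $\gamma\ge r^{-10}$ for which \eqref{prob} has at least $2^{r^2-O(r\log r)}$ local maximizers. They are separated: every feasible path between two of them contains a point whose value is lower than both.
\end{theorem}

The three theorems are proved in Appendix A.

\section{Precoding as an Inverse Eigenvalue Problem}
\subsection{Low-SNR Expansion}
The loss relative to Gaussian symbols is governed by the quartic form
\begin{equation}
F(\mb{V})=\sum_{k,l}f(V_{kl}),\qquad f(w)=f_0|w|^4+f_1\big(\Re(w^2)\big)^2 .
\end{equation}

\begin{proposition}\label{p1}
We have $\cI(\mb{W})\le\beta\ln\det(\mb{I}+\mb{V})$. If $\tr\mb{W}\le c$, then, uniformly in $r$,
\begin{equation}\label{expand}
\cI(\mb{W})=\beta\ln\det(\mb{I}+\mb{V})-F(\mb{V})+O\big((\tr\mb{W})^5\big).
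\end{equation}
\end{proposition}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

The first term in \eqref{expand} depends only on the eigenvalues of $\mb{V}$, and it holds them close to their waterfilling values. The second term then selects the eigenvectors. It favors equal diagonal entries, and off-diagonal entries of equal modulus with phases in $\Omega$. We choose the gains so that waterfilling prescribes a given spectrum, and ask whether such a matrix can have that spectrum.

\subsection{Channel Construction}
For $r\ge2$, let $\cS_r$ be the set of Hermitian $r\times r$ matrices with zero diagonal and all other entries in $\Omega$. A list $\bsig=(\sigma_1\ge\dots\ge\sigma_r)$ is \emph{admissible} if
\[
\sum_k\sigma_k=0,\qquad \sum_k\sigma_k^2=r(r-1).
\]
For the real type we also require that $r$ is odd and $\sigma_{2k-1}=\sigma_{2k}$ for $k<r/2$. This is needed because each complex subchannel gives two equal real subchannels. Define
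\[
\Delta(\bsig)=\min_{\mb{S}\in\cS_r}\|\blam(\mb{S})-\bsig\| .
\]

Let $\bsig$ be admissible, and let $\epsilon$ be the reciprocal of a positive integer with $r^2\epsilon\le c$. Put $h_k=H_{kk}^2$ for the quadrature type and $h_k=2H_{\lceil k/2\rceil,\lceil k/2\rceil}^2$ for the real type. Choose the diagonal entries of $\mb{H}$ to be positive nonincreasing multiples of $\epsilon^2$ such that
\begin{equation}\label{gains}
v_k^\star:=h_k-1=\epsilon(r+\sigma_k)+O(\epsilon^2),\qquad k=1,\dots,r .
\end{equation}
For the real type, the entries after position $(r+1)/2$ repeat the entry in that position. Since $|\sigma_k|\le r-\frac12$, every $v_k^\star$ is positive, and every $H_{kk}$ lies in $[\frac12,2]$. Let $\gamma$ be $\sum_kv_k^\star/h_k$ rounded up to a multiple of $\epsilon^5$. Then $r^2\epsilon/2\le\gamma\le2r^2\epsilon$. Finally, define the threshold
\begin{equation}
\tau=\beta\sum_k\ln h_k-\epsilon^4F_0,\qquad F_0=(f_0+f_1)r^5+f_0r(r-1),
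\end{equation}
and associate with each precoder the matrix $\mb{X}=\mb{V}/\epsilon-r\mb{I}$.

\begin{proposition}\label{p2}
For this channel, every feasible precoder satisfies
\begin{equation}\label{upper}
\cI(\mb{W})\le\tau-c\epsilon^4\big(\dist(\mb{X},\cS_r)^2+\Delta(\bsig)^2\big)+C\gamma^5 .
\end{equation}
Conversely, for every $\mb{S}\in\cS_r$ there is a feasible precoder with $\|\mb{X}-\mb{S}\|\le\|\blam(\mb{S})-\bsig\|+C\sqrt r\,\epsilon$ and
\begin{equation}\label{lower}
\cI(\mb{W})\ge\tau-Cr^4\epsilon^4\|\blam(\mb{S})-\bsig\|-C\gamma^5 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

Thus, for fixed $\bsig$ and $\epsilon\to0$, we have $\cI^\star=\tau+o(\gamma^4)$ exactly when $\bsig$ is the spectrum of a matrix in $\cS_r$.

\section{Construction of Hard Spectra}
We reduce from 3-PARTITION. An instance consists of integers $a_1,\dots,a_{3m}$ and $L$ with $L/4<a_k<L/2$ and $\sum_ka_k=mL$. It is \emph{solvable} if the $a_k$ can be divided into $m$ triples of sum $L$. This problem is NP-complete even when $L$ is bounded by a polynomial in $m$ \cite{garey}. In both constructions below, a solution gives a matrix whose spectrum records the numbers $a_k$ but not their grouping. The spectrum can therefore be written down without knowing a solution.

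\subsection{Quadrature Type}
A \emph{tournament} is described by a real skew-symmetric matrix $\mb{B}$ with off-diagonal entries $\pm1$. It gives the matrix $(\mb{J}-\mb{I}+\ii\mb{B})/\sqrt2\in\cS_r$.

Let $N\ge400mL$ be the smallest such integer for which $N+1$ is a power of $4$, and put
\begin{equation}\label{nk}
n_k=N/3+8(3a_k-L),\qquad k=1,\dots,3m .
\end{equation}
These are positive integers with sum $mN$. They are congruent to $5$ modulo $8$, so none is a square. Three of them sum to $N$ exactly when the corresponding $a_k$ sum to $L$.

We need a doubly regular tournament \cite{reid} of order $N$, that is, one with $\mb{D}\mb{1}=\mb{0}$ and $\mb{D}^2=\mb{J}-N\mb{I}$. The standard construction iterates
$\mb{K}\mapsto\big[\begin{smallmatrix}\mb{K}&\mb{K}+\mb{I}\\ \mb{K}-\mb{I}&-\mb{K}\end{smallmatrix}\big]$
from $\mb{K}=[0]$ up to order $N+1$, where $\mb{K}^2=-N\mb{I}$. Conjugating by a diagonal sign matrix makes the first row $(0,\mb{1}\Tr)$, and deleting the first row and column leaves $\mb{D}$.

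Let $\bm{\Pi}$ be the $3\times3$ cyclic shift and let $\mb{E}=\bm{\Pi}-\bm{\Pi}\Tr$. Given positive integers $\nu_0+\nu_1+\nu_2=N$, choose labels $\ell(1),\dots,\ell(N)\in\{0,1,2\}$ so that label $j$ occurs $\nu_j$ times. The \emph{gadget} with these parameters is a tournament on $3N+9$ vertices, grouped into cells of three. There are three left cells $j=0,1,2$ and $N$ right cells $u=1,\dots,N$. Its $3\times3$ blocks are
\begin{equation}\label{gadget}
\begin{array}{ll}
\mb{E} & \text{inside each cell},\\
E_{jj'}\mb{J} & \text{from left cell $j$ to left cell $j'\ne j$},\\
D_{uu'}\mb{J} & \text{from right cell $u$ to right cell $u'\ne u$},\\
\mb{J}-2\bm{\Pi}^{j\ell(u)} & \text{from left cell $j$ to right cell $u$},
\end{array}
\end{equation}
and the others follow by skew-symmetry.

A \emph{chain} consists of $m$ gadgets followed by $t=m(3N+9)^3$ single vertices, with entries $+1$ from every earlier part to every later part. Its order is $r=m(3N+9)+t$. Let $\mb{B}_0$ be a chain in which all $3m$ parameters equal $N/3$. Appendix B shows that each parameter $\nu$ contributes the four eigenvalues
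\begin{equation}\label{four}
-1\pm\sqrt3\,(2\sqrt{\nu}\pm1)
\end{equation}
to $\mb{J}-\mb{I}+\ii\mb{B}$, and that no other eigenvalue depends on the parameters. Define $\sqrt2\,\bsig$ from the spectrum of $\mb{J}-\mb{I}+\ii\mb{B}_0$ by replacing the $3m$ quadruples \eqref{four} having $\nu=N/3$ with those having $\nu=n_1,\dots,n_{3m}$.

\begin{proposition}\label{p3}
This list is admissible. If the instance is solvable, then $\Delta(\bsig)=0$. Otherwise, $\Delta(\bsig)\ge(3r)^{-r}$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

\subsection{Real Type}
Replacing $a_k$ by $2a_k+101$ and $L$ by $2L+303$, we may assume that all $a_k$ and $L$ are odd, and that $d=L-3\ge300$. Choose $t\in\{md^{11},md^{11}+1\}$ with $m+t$ odd, and put $r=mL+t(d+1)$. Consider the following list of $r$ numbers, in which brackets give multiplicities:
\begin{equation}\label{list}
d\ [m+t],\qquad -1\ [td],\qquad -3\ [2m],\qquad -1-2\cos\frac{2\pi j}{a_k}\quad(1\le j<a_k,\ 1\le k\le3m).
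\end{equation}
To obtain $\bsig$, replace one copy of $d$ by $2d+1-r$ and every other entry $\theta$ by $2\theta+1$.

\begin{proposition}\label{p4}
This list is admissible. If the instance is solvable, then $\Delta(\bsig)=0$. Otherwise, $\Delta(\bsig)\ge r^{-3}$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

\subsection{Discussions}
The usual formula for $\cI(\mb{W})$ sums over $|\cX|^r$ input vectors, but this is not the source of the hardness. On our instances, \eqref{expand} evaluates the objective to the required accuracy in polynomial time. The difficulty lies in choosing the right singular vectors of the precoder, as anticipated in \cite{payaro}. It arises at low SNR, where these vectors have no effect to first order.

The broadcast and interference sum-rate problems in \cite[Sec.~II-A]{jin} contain \eqref{prob} as the case of one user. The wiretap problem contains it as the case of a zero eavesdropper channel. All three therefore inherit the hardness.

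\emph{Example 2:} Take BPSK, $r=99$, and the admissible list $7\,[54]$, $-7\,[44]$, $-70\,[1]$. If $\mb{S}\in\cS_{99}$ has this spectrum, then $\mb{S}^2-49\mb{I}$ has rank one and constant diagonal. After sign changes, the eigenvector for $-70$ is therefore $\mb{1}$. Then $(\mb{S}+\mb{J}-\mb{I})/2$ is the adjacency matrix of a $14$-regular graph whose other eigenvalues are $3$ and $-4$. Conversely, any such graph on $99$ vertices gives such an $\mb{S}$. So the fourth-order term of $\cI^\star$, on channels with only three distinct gains, decides Conway's question of whether a strongly regular graph with parameters $(99,14,1,2)$ exists.

\section{Conclusion}
We have shown that the simplest precoding problem in the GQMP framework is NP-hard for PAM and square QAM, and that waterfilling already has the best low-SNR error exponent attainable in polynomial time unless P$=$NP. The gaps in our instances are small, so the results do not exclude good approximations at practical SNRs. They also leave open strong NP-hardness for QAM, and the case of constellations with $Ex^4=0$, such as 8PSK.

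\section*{Appendix A\\ Proofs of Theorems 1--3}
\begin{IEEEproof}[Proof of Theorem~\ref{t1}]
Since $|V_{kl}|^2\le V_{kk}V_{ll}$, we have $F(\mb{V})\le C(\tr\mb{W})^4$. Proposition~\ref{p1} then gives
\[
0\le\beta\ln\det(\mb{I}+\mb{V})-\cI(\mb{W})\le C(\tr\mb{W})^4
\]
for $\tr\mb{W}\le c$. This extends to $\tr\mb{W}>c$ because $\beta\ln\det(\mb{I}+\mb{V})\le\tr\mb{W}$. Part 1) follows from $\tr\mb{W}\le\|\mb{H}\|_{\rm op}^2\gamma$.

For part 2), decreasing $\eta$ only strengthens the claim, so let $1/\eta$ be an integer. Given an instance of 3-PARTITION, form $\bsig$ as in Section IV. Put $\delta=(3r)^{-r}$ for the quadrature type and $\delta=r^{-3}$ for the real type. Construct the channel of Section III-B with
\begin{equation}\label{eps}
1/\epsilon=(C_1r^{10}\delta^{-2})^{1/\eta},
\end{equation}
where $C_1$ is a large integer constant. Both $r$ and $\log(1/\epsilon)$ are polynomial in $m$. The entries of $\bsig$ are given by cosines or by roots of an explicit integer polynomial. Hence $\mb{H}$, $\gamma$, and an approximation of $\tau$ within $\gamma^5$ can be computed in polynomial time.

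By Propositions~\ref{p2}--\ref{p4},
\[
\begin{aligned}
\cI^\star&\ge\tau-C\gamma^5 &&\text{if the instance is solvable},\\
\cI^\star&\le\tau-c\delta^2r^{-8}\gamma^4+C\gamma^5 &&\text{otherwise}.
\end{aligned}
\]
By \eqref{eps}, $\gamma\le\gamma^\eta\le2\delta^2r^{-8}/C_1$. For large $C_1$, any estimate of $\cI^\star$ with error at most $\gamma^{4+\eta}+C\gamma^5$ therefore separates the two cases. A precoder that is within $\gamma^{4+\eta}$ of optimal gives such an estimate through \eqref{expand}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t2}]
For the real type, \eqref{eps} is polynomial in $r$, and all numbers in the instance are multiples of $\epsilon^5$ in $[0,2]$. The error $\gamma^{4+\eta}$ is at least an inverse polynomial in $r$, and $\cI^\star\le4\gamma\le1$. A fully polynomial approximation scheme would reach this error in polynomial time.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t3}]
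The $2^{r(r-1)}$ matrices in $\cS_r$ have spectra in $[-r,r]^r$. This set is covered by $2^{O(r\log r)}$ cubes of diameter $r^{-5}$, so one cube contains the spectra of $2^{r^2-O(r\log r)}$ matrices. Let $\bsig$ be one of these spectra, and take $\epsilon=r^{-11}$. Then $\gamma\ge r^{-10}$ and $\gamma^5=O(\epsilon^4/r)$.

For each of these matrices $\mb{S}$, consider the compact set of feasible precoders with $\|\mb{X}-\mb{S}\|\le\frac12$. These sets are disjoint, because distinct members of $\cS_r$ are at distance at least $2$. By \eqref{lower}, each set contains a point of value at least $\tau-C\epsilon^4/r$. By \eqref{upper}, every point with $\|\mb{X}-\mb{S}\|=\frac12$ has value at most $\tau-c\epsilon^4$ when $r$ is large. A maximizer over the set thus has $\|\mb{X}-\mb{S}\|<\frac12$, so it is a local maximizer of \eqref{prob}. Any feasible path that leaves the set contains a point with $\|\mb{X}-\mb{S}\|=\frac12$, which proves separation.
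\end{IEEEproof}

\section*{Appendix B\\ Proofs of Propositions 1--4}
\begin{IEEEproof}[Proof of Proposition~\ref{p1}]
Let $\mb{a}_k$ be column $k$ of $\mb{H}\mb{P}$, and let $\mb{u}_k$ stack the real and imaginary parts of $\sqrt2\,\mb{a}_kx_k$. The channel output is equivalent to $\mb{u}+\mb{z}$, where $\mb{u}=\sum_k\mb{u}_k$ and $\mb{z}$ is a standard real Gaussian vector. Put $s^2=\sum_k\max\|\mb{u}_k\|^2=O(\tr\mb{W})$. The covariance $\bm{\Sigma}$ of $\mb{u}$ satisfies $\tr\bm{\Sigma}\le s^2$ and $\frac12\ln\det(\mb{I}+\bm{\Sigma})=\beta\ln\det(\mb{I}+\mb{V})$.

Let $\Lambda$ be the density of $(\mb{I}+\bm{\Sigma})^{-1/2}(\mb{u}+\mb{z})$ with respect to the standard Gaussian measure. Expectations and $L^p$ norms of $\Lambda$ refer to that measure. Since this random vector is centered and has identity covariance,
\begin{equation}\label{kl}
\beta\ln\det(\mb{I}+\mb{V})-\cI(\mb{W})=E[\Lambda\ln\Lambda]\ge0 .
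\end{equation}
Its law is a finite mixture of Gaussians with covariance at most $\mb{I}$, so $\Lambda\in L^2$. Write $\Lambda=\sum_p\Lambda_p$ for its decomposition by Hermite degree.

Let $\mb{w}=(\mb{I}+\bm{\Sigma})^{-1/2}\mb{u}$, and let $\mb{w}'$ be an independent centered Gaussian vector with the same covariance. For standard Gaussian $\mb{g}$, the generating function of the Hermite coefficients is
\[
E\big[\Lambda(\mb{g})e^{\mb{t}\Tr\mb{g}-\|\mb{t}\|^2/2}\big]=E\,e^{\mb{t}\Tr(\mb{w}+\ii\mb{w}')}.
\]
Hence $\|\Lambda_p\|_{L^2}^2=\|\mathsf{T}_p\|^2/p!$, where $\mathsf{T}_p=E(\mb{w}+\ii\mb{w}')^{\otimes p}$. The odd tensors vanish by symmetry, $\mathsf{T}_2=0$, and $\mathsf{T}_4$ is the fourth cumulant tensor $\kappa(\mb{w})$.

The $\mb{u}_k$ are independent and symmetric. By the inequalities of Khintchine and Minkowski, the $L^p$ norms of $\|\mb{w}\|$ and $\|\mb{w}'\|$ are at most $\sqrt p\,s$ for $p\ge2$. Therefore $\|\Lambda_p\|_{L^2}\le(2\sqrt p\,s)^p/\sqrt{p!}\le(4s)^p$. Gaussian hypercontractivity \cite[Ch.~5]{janson} gives $\|\Lambda_p\|_{L^3}\le2^{p/2}\|\Lambda_p\|_{L^2}$. For small $s$ we obtain
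\[
\|\Lambda-1\|_{L^2}^2=\|\kappa(\mb{w})\|^2/24+O(s^{12}),\qquad \|\Lambda-1\|_{L^3}=O(s^4).
\]
For all $y\ge0$ we have $|y\ln y-(y-1)-\frac12(y-1)^2|\le\frac12|y-1|^3$. Thus \eqref{kl} equals $\|\kappa(\mb{w})\|^2/48+O(s^{12})$. Moreover,
\[
\|\kappa(\mb{w})\|^2\le\|\kappa(\mb{u})\|^2\le(1+s^2)^4\|\kappa(\mb{w})\|^2,
\]
so \eqref{kl} equals $\|\kappa(\mb{u})\|^2/48+O(s^{10})$.

It remains to compute the norm of $\kappa(\mb{u})=\sum_k\kappa(\mb{u}_k)$. For the real type, $\langle\kappa(\mb{u}_k),\kappa(\mb{u}_l)\rangle=(Ex^4-3)^2V_{kl}^4$. For the quadrature type, write $\mb{u}_k=\mb{b}_kx_k+\mb{b}_k^*x_k^*$, where $\mb{b}_k$ stacks $\mb{a}_k/\sqrt2$ and $-\ii\mb{a}_k/\sqrt2$. Then $\mb{b}_k\He\mb{b}_l=W_{kl}$ and $\mb{b}_k\Tr\mb{b}_l=0$. The only nonzero fourth-order joint cumulants of $x$ and $x^*$ are $Ex^4$, its conjugate, and $E|x|^4-2$. Hence
\[
\langle\kappa(\mb{u}_k),\kappa(\mb{u}_l)\rangle=6(E|x|^4-2)^2|W_{kl}|^4+2|Ex^4|^2\,\Re(W_{kl}^4).
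\]
Since $\Re(w^4)=2(\Re(w^2))^2-|w|^4$, the inner product is $48f(V_{kl})$ for both types.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p2}]
\emph{Feasible set.} We claim that a positive semidefinite $\mb{V}$ with $\mb{v}=\blam(\mb{V})$, taken real for the real type, comes from a feasible precoder exactly when
\begin{equation}\label{feas}
\sum_kv_k/h_k\le\gamma .
\end{equation}
For the quadrature type, put $\mb{Z}=\mb{H}\mb{P}$, so that $\mb{V}=\mb{Z}\He\mb{Z}$ and the power is $\tr(\mb{H}^{-2}\mb{Z}\mb{Z}\He)$. The trace of a product of two Hermitian matrices is at least the sum of products of their oppositely ordered eigenvalues, which here is $\sum_kv_k/h_k$. If $\mb{V}=\mb{U}\diag(\mb{v})\mb{U}\He$, equality holds for $\mb{Z}=\diag(\mb{v})^{1/2}\mb{U}\He$. For the real type, apply the same argument to the real $2r\times r$ matrix $\mb{Z}$ that stacks $\sqrt2\,\Re(\mb{H}\mb{P})$ and $\sqrt2\,\Im(\mb{H}\mb{P})$. Its $r$ strongest rows have gains $h_1,\dots,h_r$.

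\emph{Lower bound.} Write $\mb{S}=\mb{U}\diag(\blam(\mb{S}))\mb{U}\He$, with $\mb{U}$ real for the real type, and take $\mb{V}=\mb{U}\diag(\mb{v}^\star)\mb{U}\He$. This is feasible, and \eqref{gains} gives the stated bound on $\|\mb{X}-\mb{S}\|$. We have $F(r\mb{I}+\mb{S})=F_0$. All entries of $r\mb{I}+\mb{X}$ and $r\mb{I}+\mb{S}$ are $O(r)$, so $F(r\mb{I}+\mb{X})\le F_0+Cr^4\|\mb{X}-\mb{S}\|$. Now \eqref{expand} gives \eqref{lower}.

\emph{Upper bound.} Take any feasible precoder, and put $\xi=\|\mb{v}-\mb{v}^\star\|/\epsilon$. Apply $\ln(1+y)\le y-y^2/4$, valid for $|y|<1$, to $y=(v_k-v_k^\star)/h_k$. Together with \eqref{feas}, this gives
\begin{equation}\label{pin}
\beta\ln\det(\mb{I}+\mb{V})\le\beta\sum_k\ln h_k+\epsilon^5-c\epsilon^2\xi^2 .
\end{equation}
For the diagonal terms of $F(r\mb{I}+\mb{X})$, use $(r+y)^4\ge r^4+4r^3y+2r^2y^2$. For the other terms, use
\[
f(w)-f_0(2|w|^2-1)=f_0(|w|^2-1)^2+f_1(\Re(w^2))^2\ge c\,\dist(w,\Omega)^2,
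\]
where $w$ is real for the real type. The inequality holds because the middle expression vanishes only on $\Omega$, has positive definite Hessian there, and grows like $|w|^4$. Summing, and using $r\ge2$, we get
\begin{equation}\label{sos}
F(r\mb{I}+\mb{X})\ge F_0+4(f_0+f_1)r^3\tr\mb{X}+2f_0\big(\|\mb{X}\|^2-r(r-1)\big)+c\,\dist(\mb{X},\cS_r)^2 .
\end{equation}

Put $\xi'=\|\blam(\mb{X})-\bsig\|\le\xi+C\sqrt r\,\epsilon$. Since $\tr\mb{V}=O(\gamma)$, both $\|\mb{X}\|$ and $\xi'$ are $O(r^2)$. Admissibility gives $|\tr\mb{X}|\le\sqrt r\,\xi'$ and $\big|\|\mb{X}\|^2-r(r-1)\big|\le Cr^2\xi'$. The Hoffman--Wielandt inequality $\|\blam(\mb{X})-\blam(\mb{S})\|\le\|\mb{X}-\mb{S}\|$ \cite{horn} gives $\Delta(\bsig)\le\dist(\mb{X},\cS_r)+\xi'$. Hence \eqref{sos} implies
\[
F(r\mb{I}+\mb{X})\ge F_0+c\big(\dist(\mb{X},\cS_r)^2+\Delta(\bsig)^2\big)-Cr^4\xi-Cr^5\epsilon .
\]
Substitute this and \eqref{pin} into \eqref{expand}, using $F(\mb{V})=\epsilon^4F(r\mb{I}+\mb{X})$. The terms containing $\xi$ are $Cr^4\epsilon^4\xi-c\epsilon^2\xi^2\le Cr^8\epsilon^6$. This and all remaining errors are $O(\gamma^5)$, which proves \eqref{upper}.
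\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p3}]
\emph{Spectrum of a gadget.} Every block in \eqref{gadget} is a polynomial in $\bm{\Pi}$. So the gadget matrix $\mb{B}$ splits according to the eigenvalues $1,\zeta,\zeta^*$ of $\bm{\Pi}$, where $\zeta=e^{2\pi\ii/3}$. The first two parts are
\[
\begin{bmatrix}3\mb{E}&\mb{J}\\-\mb{J}&3\mb{D}\end{bmatrix},\qquad
\ii\sqrt3\,\mb{I}+\begin{bmatrix}\mb{0}&-2\bm{\Phi}\\2\bm{\Phi}\He&\mb{0}\end{bmatrix},\qquad \Phi_{ju}=\zeta^{j\ell(u)},
\]
and the third is the conjugate of the second. The columns of $\bm{\Phi}$ are three orthogonal vectors of squared norm $3$, repeated $\nu_0$, $\nu_1$ and $\nu_2$ times. Its singular values are therefore $\sqrt{3\nu_j}$. So the second part has eigenvalues $\ii\sqrt3(1\pm2\sqrt{\nu_j})$, together with $N-3$ copies of $\ii\sqrt3$.

In the first part, vectors that sum to zero on each side give the eigenvalues $\pm3\ii\sqrt3$ once and $\pm3\ii\sqrt N$ with multiplicity $(N-1)/2$ each. All eigenvectors found so far are orthogonal to $\mb{1}$. On the span of the indicator vectors of the two sides, $\mb{J}+\mb{B}$ acts as $\big[\begin{smallmatrix}9&4N\\6&3N\end{smallmatrix}\big]$. Hence, for one gadget,
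\begin{equation}\label{char}
\det(z\mb{I}-\mb{J}-\mb{B})=p(z)\,(z^2+27)\,(z^2+9N)^{(N-1)/2}\,(z^2+3)^{N-3}\prod_{j=0}^2q_{\nu_j}(z),
\end{equation}
where
\[
p(z)=z^2-(3N+9)z+3N,\qquad q_\nu(z)=z^4+6(4\nu+1)z^2+9(4\nu-1)^2 .
\]

In a chain, the $\zeta$ and $\zeta^*$ parts of each gadget remain invariant under $\mb{B}$ and are annihilated by $\mb{J}$. On their orthogonal complement, $\mb{B}$ does not depend on the labels. This proves the claim made at \eqref{four}.

The first three power sums of a quadruple \eqref{four} are affine in $\nu$, and $\sum_kn_k=mN$. So $\sqrt2\,\bsig$ has the same first three power sums as the spectrum of $\mb{J}-\mb{I}+\ii\mb{B}_0$. In particular, $\bsig$ is admissible. If the instance is solvable, using one gadget per triple gives $\Delta(\bsig)=0$.

Conversely, suppose that $\mb{S}\in\cS_r$ satisfies $\|\blam(\mb{S})-\bsig\|<(3r)^{-r}$, and put $\mb{Q}=\sqrt2\,\mb{S}$. The monic polynomials with roots $\blam(\mb{Q})$ and $\sqrt2\,\bsig$ have integer coefficients. Their roots have modulus at most $\sqrt2\,r$, so corresponding coefficients differ by at most $(2\sqrt2\,r)^r\|\blam(\mb{S})-\bsig\|<1$. Thus $\blam(\mb{Q})=\sqrt2\,\bsig$. We show that the instance is solvable.

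\emph{Recovering a tournament.} For distinct $j,k,l$, the number $\Re(Q_{jk}Q_{kl}Q_{lj})$ is $\pm2$. Call the triple bad if it is $-2$. The number of bad triples is determined by $\tr(\mb{Q}^3)$, so it is the same as for $\mb{J}-\mb{I}+\ii\mb{B}_0$. There, the bad triples are the directed triangles, and each lies in one gadget. Their number is at most $m\binom{3N+9}{3}<r/3$. Hence some index $j$ of $\mb{Q}$ lies in no bad triple.

Conjugate $\mb{Q}$ by a diagonal matrix of powers of $\ii$ so that $Q_{jk}=1+\ii$ for all $k\ne j$. This preserves the spectrum and all triple products. Now $Q_{jk}Q_{kl}Q_{lj}=2Q_{kl}$, so every off-diagonal entry has real part $1$. Therefore $\mb{Q}=\mb{J}-\mb{I}+\ii\mb{B}$ for a tournament $\mb{B}$.

Define the real polynomials $g(z)=\det(z\mb{I}-\mb{B})$ and $\tilde g(z)=\mb{1}\Tr\adj(z\mb{I}-\mb{B})\mb{1}$. Since $\mb{J}$ has rank one,
\[
\det\big((\ii z-1)\mb{I}-\mb{Q}\big)=\ii^r(g+\ii\tilde g),\qquad \det(z\mb{I}-\mb{J}-\mb{B})=g-\tilde g .
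\]
By the definition of $\bsig$, the first determinant equals its counterpart for $\mb{B}_0$ times the real rational function $\prod_k(q_{n_k}/q_{N/3})$. The same is then true of $g$, of $\tilde g$, and of the second determinant. As $\mb{J}+\mb{B}_0$ is block triangular, \eqref{char} yields
\begin{equation}\label{total}
\det(z\mb{I}-\mb{J}-\mb{B})=(z-1)^t\Big[p(z)(z^2+27)(z^2+9N)^{(N-1)/2}(z^2+3)^{N-3}\Big]^m\prod_{k=1}^{3m}q_{n_k}(z).
\end{equation}
The factors shown are irreducible over $\mathbb{Q}$. For $p$, note that $p(0)>0>p(1)$, so it has one root in $(0,1)$ and one root $\rho>1$. The irreducible real factors of $q_{n_k}$ are $z^2+3(2\sqrt{n_k}\pm1)^2$, and these are not rational because $n_k$ is not a square.

\emph{Recovering a partition.} We have $\mb{J}+\mb{B}=\mb{I}+2\mb{T}$, where $\mb{T}$ is the $0$--$1$ adjacency matrix of the tournament. Ordering the strongly connected components makes this matrix block triangular. Each block has an integer characteristic polynomial, so the irreducible factors of \eqref{total} are distributed among the components.

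A single vertex receives $z-1$. By the Perron--Frobenius theorem \cite{horn}, every larger component has a simple real eigenvalue greater than $1$, which can only be $\rho$. So there are exactly $m$ larger components, and each receives $p$ once.

Fix one of them. Suppose that it receives $(N-1)/2+\alpha$ factors $z^2+9N$, $b$ factors $z^2+27$, and the factors $q_{n_k}$ with $k\in\mathcal{K}$. A tournament has no closed walks of length one or two, so the sum of $(z-1)(z-3)$ over the eigenvalues of the block is zero. The contributions of the factors to this sum are
\[
\begin{array}{c|c|c|c|c|c}
z-1&z^2+3&z^2+27&z^2+9N&q_\nu&p\\ \hline
0&0&-48&6-18N&-48\nu&9N^2+36N+51
\end{array}
\]
and adding them gives
\[
\alpha(3N-1)+8(b-1)+8\Big(\sum_{k\in\mathcal{K}}n_k-N\Big)=0 .
\]
Since $0\le b\le m$ and $0\le\sum_{\mathcal{K}}n_k\le mN$, we have $|\alpha|\le4m$. Substituting \eqref{nk},
\begin{equation}\label{balance}
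\frac N3\big(9\alpha+8(|\mathcal{K}|-3)\big)=\alpha-8(b-1)-64\sum_{k\in\mathcal{K}}(3a_k-L).
\end{equation}
The right side has modulus at most $108mL<N/3$, so both sides vanish. Thus $|\mathcal{K}|\equiv3\pmod 9$, and in particular $|\mathcal{K}|\ge3$. The $m$ sets $\mathcal{K}$ partition $3m$ indices, so each has size $3$ and $\alpha=0$.

Now \eqref{balance} gives $8\sum_{\mathcal{K}}(3a_k-L)=1-b\le1$. These $m$ integer sums are therefore nonpositive. They add up to zero, so each is zero, and every triple has sum $L$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{p4}]
The list \eqref{list} has sum $0$ and sum of squares $dr$, which gives the two moment conditions on $\bsig$. The number $r$ is odd. Since $d$ is even and $m+t$ and the $a_k$ are odd, every entry of $\bsig$ except the smallest has even multiplicity. So $\bsig$ is admissible.

Suppose that the instance is solvable. For each triple, delete three vertex-disjoint cycles with those lengths from a complete graph on $L$ vertices. Add $t$ complete graphs on $d+1$ vertices. The disjoint union is $d$-regular, and its adjacency matrix $\mb{A}$ has spectrum \eqref{list}. Hence $2\mb{A}-\mb{J}+\mb{I}\in\cS_r$ has spectrum $\bsig$.

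Conversely, suppose that $\mb{S}\in\cS_r$ satisfies $\|\blam(\mb{S})-\bsig\|\le\delta=r^{-3}$. We show that the instance is solvable.

\emph{Bounded degrees.} The matrix $\mb{M}=\mb{I}-\mb{S}$ has one eigenvalue $\lambda$ within $\delta$ of $r-2d$, and the others have modulus at most $2d+\delta$. Conjugating by a diagonal sign matrix, we may assume that the unit eigenvector $\mb{u}$ for $\lambda$ is nonnegative. Write $\mb{M}=\mb{J}-2\mb{A}$, where $\mb{A}$ is the adjacency matrix of a graph. The matrix $\mb{M}-\lambda\mb{u}\mb{u}\Tr$ has rows of norm at most $2d+\delta$, and its entry at each edge is at most $-1$. So all degrees, and hence $\|\mb{A}\|_{\rm op}$, are at most $5d^2$.

\emph{Regularity.} A Hermitian perturbation of rank one changes the number of eigenvalues in an interval by at most one. So all but at most $mL-m+3\le2md$ eigenvalues of $\mb{A}$ are within $\delta$ of $d$ or $-1$. The integer vector $\mb{e}=(\mb{A}-d\mb{I})\mb{1}$ is the diagonal of $(\mb{A}+\mb{I})(\mb{A}-d\mb{I})$. Bounding it by the Frobenius norm gives
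\[
\|\mb{e}\|^2\le2md(36d^4)^2+1\le md^{11}\le r/d .
\]

Put $\mu=\lambda+2d$ and $\mb{G}=2(\mb{A}-d\mb{I})$. Then $|\mu-r|\le\delta$ and $\|\mb{G}\|_{\rm op}\le\mu/2$. The eigenvector equation $(\mu\mb{I}+\mb{G})\mb{u}=(\mb{1}\Tr\mb{u})\mb{1}$ gives $\mb{1}\Tr(\mu\mb{I}+\mb{G})^{-1}\mb{1}=1$. Using the identity $\mu^2(\mu\mb{I}+\mb{G})^{-1}=\mu\mb{I}-\mb{G}+\mb{G}(\mu\mb{I}+\mb{G})^{-1}\mb{G}$, we obtain
\[
2\cdot\mb{1}\Tr\mb{e}=\mu(r-\mu)+4\,\mb{e}\Tr(\mu\mb{I}+\mb{G})^{-1}\mb{e}.
\]
The first term on the right has modulus at most $2r^{-2}$, and the second lies between $2\|\mb{e}\|^2/r$ and $9/d$. The left side is an integer, so it is zero. It follows that $\|\mb{e}\|^2\le1/r$, and thus $\mb{e}=\mb{0}$. The graph is therefore $d$-regular, and its sorted spectrum is within $\delta$ of \eqref{list}.

\emph{Components.} In a connected regular graph on at most $r$ vertices, the two largest eigenvalues differ by at least $2(1-\cos(\pi/r))>\delta$ \cite{fiedler}. So there are exactly $m+t$ components, and their other eigenvalues lie in $[-3-\delta,1+\delta]$.

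Consider a component with $\nu=d+1+b$ vertices. Its complement is $b$-regular, with adjacency matrix $\bar{\mb{A}}$, and the eigenvalues of $\bar{\mb{A}}$ on $\mb{1}^\perp$ have squares at most $4.1$. From $\tr(\bar{\mb{A}}^2)=\nu b$ we get $b(d+1)\le4.1(d+b)$, so $b\le4$. Counting closed walks of length four gives
\[
\nu b(2b-1)\le\tr(\bar{\mb{A}}^4)\le b^4+4.1\,\nu b .
\]
Since $\nu>300$, this forces $b\le2$.

Each complement is therefore empty, a perfect matching, or a union of cycles on $L$ vertices. Apart from $d$, all eigenvalues of $\mb{A}$ and all entries of \eqref{list} now have the form $-1-2\cos(2\pi y)$, where $y\in[0,\frac12]$ is rational with denominator at most $L$. For $y<y'$, two such numbers differ by
\[
4\sin(\pi(y+y'))\sin(\pi(y'-y))\ge16L^{-4}>\delta .
\]
So $\mb{A}$ has exactly the spectrum \eqref{list}. A component with $b=1$ would have eigenvalue $-2$, which is absent from \eqref{list} because the $a_k$ are odd. The values of $b$ add up to $r-(m+t)(d+1)=2m$. Hence $t$ components are complete graphs and $m$ components have $b=2$.

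The complements of these $m$ components form a union of cycles with the same spectrum as the union of cycles of lengths $a_1,\dots,a_{3m}$. As is well known \cite{vandam}, the spectrum determines the lengths: the largest eigenvalue below $2$ identifies a longest cycle, whose eigenvalues can then be removed. So the $a_k$ are divided into $m$ groups of sum $L$. Since $L/4<a_k<L/2$, each group is a triple.
\end{IEEEproof}

\end{document}
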